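# Maximal Prime Subgraph Decomposition of Sparse Graphs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a deterministic method for constructing the junction tree of maximal prime subgraphs of a connected graph, such as the moral graph of a Bayesian network. For a graph with $n$ nodes and $m$ edges it takes time $\mathcal O(m^{(\omega+3)/4+\varepsilon})$ for every $\varepsilon>0$, where $\omega$ is the exponent of matrix multiplication. With the bounds on square and rectangular matrix multiplication proved in 2026, a variant takes time $\mathcal O(m^{1.305})$. Earlier bounds for general graphs are at least quadratic when $m=\mathcal O(n)$. We first determine exactly which junction trees yield the maximal prime subgraphs by aggregation, which extends a theorem of Olesen and Madsen. We then construct such a tree in near-linear time, and give a faster way of testing its separators for completeness. The same test lists all simplicial nodes within the same time bounds, and we prove that the two problems have the same time exponent.

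## Introduction

Splitting a graph along complete separators until none is left is a common first step in solving hard graph problems. Done without redundancy, it produces the maximal prime subgraphs, also called atoms. For a Bayesian network the graph to be split is the moral graph, and the pieces support triangulation, propagation and incremental compilation (Olesen & Madsen 2001).

(Tarjan 1985) and (Leimer 1993) gave decomposition algorithms with running time $\mathcal O(nm)$. The main theorem of (Olesen & Madsen 2001) states that the maximal prime subgraphs arise from a junction tree of a *minimal* triangulation when cliques joined by incomplete separators are aggregated. Its algorithm also takes time $\mathcal O(nm)$. (Coudert & Ducoffe 2018) reached $\mathcal O(n^{\omega+\varepsilon})$, which is better for dense graphs. To our knowledge these are the best published bounds for general graphs, and neither is subquadratic for sparse ones.

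We strengthen the theorem of Olesen and Madsen in two respects. First, minimality is replaced by a condition which is necessary and sufficient (theorem 2). Second, a tree meeting the condition can be found and aggregated in time $\mathcal O(m^{(\omega+3)/4+\varepsilon})$, or $\mathcal O(m^{1.305})$ with current bounds on matrix multiplication (theorem 10). Here the graph is connected, and for a Bayesian network $m$ counts the edges of the moral graph.

Two new procedures give this running time. One builds the tree in time $\mathcal O(m\log^2n)$ without needing to know which separators are complete. The other tests all separators together. It improves the bound $\mathcal O(m^{2\omega/(\omega+1)+\varepsilon})$ of (Kloks, Kratsch, & Müller 2000) for listing simplicial nodes, whose exponent would be $4/3$ even if $\omega=2$.

The paper closes with applications and a comparison with earlier methods.

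## Definitions and Notation

### Graphs and Junction Trees

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes and $m\ge1$ edges. The subgraph induced by $U$ is $G(U)$, and $G-U=G(V\setminus U)$. We write $N(U)$ for the set of nodes outside $U$ with a neighbor in $U$, and $N[v]=N(v)\cup\{v\}$. A set is *complete* if its nodes are pairwise adjacent, so the empty set is complete. A node $v$ is *simplicial* if $N(v)$ is complete. A set $K$ *separates* two nodes if they lie in different components of $G-K$.

The *moral graph* of a Bayesian network is obtained by joining every two parents of a common child and dropping directions. It can be built in time $\mathcal O(n+\sum_v|\mathrm{pa}(v)|^2)$. A graph is *triangulated* if it has no chordless cycle of length at least four. A triangulated supergraph of $G$ on $V$ is a *minimal triangulation* if its edge set is inclusion-minimal.

A *junction tree* of $G$ is a tree of subsets of $V$, called *clusters*, such that every node and every edge lies in a cluster and the clusters containing a given node form a subtree. One cluster may contain another. The *separator* of two adjacent clusters is their intersection. To *aggregate* them is to contract the edge between them and take their union. We use four standard facts.

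- **(J1)** If every two nodes of a set share a cluster, then the set lies in one cluster.
- **(J2)** Two nodes sharing no cluster are separated by some separator of the tree.
- **(J3)** Aggregation gives a junction tree and leaves the other separators unchanged.
- **(J4)** A cluster contained in another cluster is contained in an adjacent one.

### Maximal Prime Subgraphs

A graph is *prime* if no complete set separates two of its nodes. A *maximal prime subgraph* of $G$ is an inclusion-maximal prime induced subgraph, and we identify it with its node set. These subgraphs form the *maximal prime subgraph decomposition* (MPD). An *MPD junction tree* has them as its clusters, each occurring once.

We call $X\subseteq V$ *cohesive* if no complete set of $G$ separates two nodes of $X$ in $G$. Subsets of cohesive sets are cohesive.

**Example 1 [Asia]**
The moral graph of the Asia network (Lauritzen & Spiegelhalter 1988) has the edges AT, TL, TE, LE, EX, LS, SB, BE, BD and DE. Its maximal prime subgraphs are AT, TLE, EX, BELS and BDE. The set BL is cohesive but not complete. The set DL is not cohesive, because BE separates D from L. □

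### Running Times

All algorithms are deterministic and run on a random access machine with words of logarithmic length. Adjacency lists are sorted, so an adjacency test takes time $\mathcal O(\log n)$.

The *degeneracy* $\delta$ of $G$ is the least number such that, in some ordering of $V$, every node has at most $\delta$ later neighbors. Such an ordering can be found in linear time (Matula & Beck 1983). Since $G$ has a subgraph of minimum degree $\delta$, we have $\delta\le\sqrt{2m}$.

Let $\alpha\in(2,3]$ be a constant such that the integer product of two $d\times d$ zero-one matrices can be computed in time $\mathcal O(d^\alpha)$. Any $\alpha\in(\omega,3]$ will do. The exponent $1.305$ relies on two recent results.

- **(M1)** $\omega\le9/4$ (OpenAI 2026). A constructive proof is given in (Pass 2026).
- **(M2)** For fixed $q\ge1$ and $\varepsilon>0$, a $d^q\times d$ matrix can be multiplied by a $d\times d$ matrix with $\mathcal O(d^{1+q+1/(4q)+\varepsilon})$ operations (Uznański 2026).

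Such exponents are unchanged by permuting the three dimensions and by passing from the complex to the rational numbers (Bürgisser, Clausen, & Shokrollahi 1997).

## Identifying Maximal Prime Subgraphs

The first algorithm accepts an arbitrary junction tree. Its first step is the aggregation of (Olesen & Madsen 2001), and its second step removes nested clusters.

**Algorithm 1 [Aggregate Clusters]**
The input is a junction tree $\mathcal T$ of $G$.

1. Aggregate across every separator which is incomplete in $G$.
2. **While** some separator equals one of its two clusters, aggregate these clusters.
3. Return the resulting tree. □

Its analysis needs the following elementary facts. They belong to the classical theory (Leimer 1993), and we prove them for completeness.

**Lemma 1.**

*(a) In a junction tree with complete separators, every cohesive set lies in a cluster.*

*(b) The maximal cohesive sets are the maximal prime subgraphs.*

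*(c) If $X$ and $Y$ are cohesive and $X\cap Y$ is incomplete, then $X\cup Y$ is cohesive.*

*Proof.* Part (a) follows from (J2) and (J1).

For (b), note that if a complete set $K$ separates two nodes of $X$ in $G$, then $K\cap X$ separates them in $G(X)$. Hence prime subgraphs are cohesive. It remains to place every cohesive set in a prime subgraph. By (a), it suffices to find a junction tree with prime clusters and complete separators.

We use induction on $n$. If $G$ is prime, one cluster suffices. Otherwise take a complete $K$ and a component $Q$ of $G-K$ with $Q\cup K\ne V$. The trees for $G(Q\cup K)$ and $G-Q$ each have a cluster containing $K$, by (J1). Joining these two clusters gives the required tree.

For (c), let $K$ be complete. Each of $X\setminus K$ and $Y\setminus K$ lies in a single component of $G-K$. The two components coincide, because $X\cap Y\not\subseteq K$. □

**Theorem 2.** *Algorithm 1 returns an MPD junction tree if and only if every cluster of $\mathcal T$ is cohesive.*

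*Proof.* Every input cluster is contained in an output cluster, so the condition is necessary by lemma 1(b).

Suppose that it holds. Step 1 keeps the clusters cohesive by lemma 1(c), and step 2 creates no new set. By (J3) the output is a junction tree with complete separators. By (J4) none of its clusters contains another.

Every maximal cohesive set lies in an output cluster by lemma 1(a), and therefore equals it. Conversely, an output cluster $C$ lies in a maximal cohesive set. That set is itself an output cluster, so it is $C$. Lemma 1(b) completes the proof. □

The earlier theorem is a special case.

**Corollary 3** (Olesen & Madsen 2001). *If the clusters of $\mathcal T$ are the maximal complete sets of a minimal triangulation $H$ of $G$, then step 1 alone produces an MPD junction tree.*

*Proof.* Let $K$ be complete in $G$, let $Q$ be a component of $G-K$, and put $Q'=V\setminus(Q\cup K)$. Delete from $H$ the edges between $Q$ and $Q'$, none of which belongs to $G$. A remaining cycle which meets both $Q$ and $Q'$ has two non-consecutive nodes in $K$, and hence a chord. All other remaining cycles keep their chords. The graph is thus still triangulated, and by minimality no edge was deleted.

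It follows that the clusters are cohesive. Every separator is a proper subset of both its clusters, so step 2 does nothing. □

## Constructing Cohesive Clusters

In this section $G$ is connected. We build a tree from the root down by removing one node at a time, as in an elimination tree (Liu 1990). The choice of node starts as in maximum cardinality search (Tarjan & Yannakakis 1984) and is then corrected along a path.

**Algorithm 2 [Construct Cohesive Junction Tree]**

1. Let $V$ be the root and the only *pending* set.
2. **While** there is a pending set $D$, put $\lambda(v)=N(v)\cap N(D)$ for $v\in D$ and do the following.
   - (a) Choose $x\in D$ with $|\lambda(x)|$ maximum.
   - (b) **If** $\lambda(x)=N(D)$, **then** set $z_D=x$. **Otherwise** choose $s\in N(D)\setminus\lambda(x)$, a neighbor $y\in D$ of $s$, and any path $P$ from $x$ to $y$ in $G(D)$. Let $z_D$ be the last node $v$ of $P$ with $\lambda(v)=\lambda(x)$.
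   - (c) Give $D$ the cluster $C_D=N(D)\cup\{z_D\}$. The components of $G(D\setminus\{z_D\})$ become the children of $D$ and replace it as pending sets.
3. Return the tree of clusters $C_D$. □

We say that $z_D$ is *selected* at $D$. The next lemma explains step 2(b).

**Lemma 4.** *If $N(D)$ is cohesive, then so is $C_D$.*

*Proof.* Write $S=N(D)$ and $z=z_D$. If $\lambda(x)=S$, then $z$ is adjacent to all of $S$, and the claim is clear.

Otherwise, suppose that a complete set $K$ separates $z$ from some $u\in S$. Let $Q$ be the component of $G-K$ containing $z$. A node of $S\cap Q$ would be separated from $u$, so $S\cap Q=\emptyset$. All neighbors of $z$ lie in $Q\cup K$, and therefore $\lambda(z)\subseteq K\cap S$.

There is a path from $z$ to $u$ with all nodes except $u$ in $D$. It meets $K$, so $K\cap D\neq\emptyset$. Since $K$ is complete, every $w\in K\cap D$ satisfies
$$\lambda(x)=\lambda(z)\subseteq K\cap S\subseteq\lambda(w).$$
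By the choice of $x$, both inclusions are equalities. In particular $s\notin K$.

Follow $P$ from $z$ to $y$ and continue to $s$. This path starts in $Q$ and ends outside $Q\cup K$. It therefore contains a node $w\in K$ other than $z$ and $s$. Then $w\in K\cap D$, so $\lambda(w)=\lambda(x)$. But $w$ comes after $z$ on $P$, which contradicts the choice of $z$. □

**Theorem 5.** *Algorithm 2 returns a junction tree of $G$ with $n$ clusters, all cohesive. The separator between $C_D$ and the cluster of a child $D'$ is $N(D')$, and it contains $z_D$.*

*Proof.* The set $D$ is connected and $D'$ is a component of $G(D\setminus\{z_D\})$. Hence
$$z_D\in N(D')\subseteq C_D. \tag{1}$$
Since $z_{D'}\notin C_D$, the separator is $N(D')$. The set $N(V)=\emptyset$ is cohesive, so (1) and lemma 4 show by induction that all clusters are cohesive.

Every node $v$ is selected exactly once. If $v\in C_{D'}$ and $v\ne z_{D'}$, then $D'$ is not the root, and $v$ lies in the parent cluster by (1). Thus the clusters containing $v$ form a subtree, rooted where $v$ is selected. Finally, let $uv$ be an edge with $u$ selected before $v=z_D$. Then $u\in N(D)$, so the edge lies in $C_D$. □

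The clusters may be too large to write down, but we need only those separators which could be complete. For a child $D'$ of $D$, call $N(D')$ a *candidate* if $N(D')\subseteq N[z_D]$. By (1), every complete separator is a candidate.

**Lemma 6.** *The sum of $|N(D')\cap N[z_D]|$ over all parent–child pairs $(D,D')$ is at most $2m$.*

*Proof.* Fix $u\in V$, and let $\mathcal T_u$ be the subtree of all $D$ with $u\in C_D$. Let $\ell_u$ be the number of its members for which $z_D$ is adjacent to $u$. These neighbors are selected after $u$, so $\sum_u\ell_u\le m$.

The node $u$ is counted once for each edge $(D,D')$ of $\mathcal T_u$ with $z_D\in N[u]$. We may assume that $\mathcal T_u$ has an edge. If $D$ is a leaf of this rooted tree, then $u$ has a neighbor in $D$ but none in a child of $D$. That neighbor is $z_D$, so there are at most $\ell_u$ leaves.

In a rooted tree, the numbers of children of the non-leaves, each reduced by one, add up to the number of leaves minus one. At most $\ell_u+1$ members of $\mathcal T_u$ have $z_D\in N[u]$. Together they therefore have at most $(\ell_u+1)+(\ell_u-1)=2\ell_u$ children in $\mathcal T_u$. Now sum over $u$. □

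**Proposition 7.** *In time $\mathcal O(m\log^2n)$ one can carry out algorithm 2 and record the shape of the tree, the nodes $z_D$, and each candidate as a list.*

*Proof.* Let $R$ be the set of nodes not yet selected. The pending sets are the components of $G(R)$, so $\lambda(v)=N(v)\setminus R$. We maintain four structures.

1. *Keys.* Each $v\in R$ has an integer name, and two names are equal exactly when the sets $\lambda$ are equal. The key of $v$ is $(|\lambda(v)|,\text{name})$, ordered lexicographically. When a node is selected, we group its neighbors in $R$ by old name and give each group a fresh name. This preserves the property.

2. *A spanning forest of $G(R)$.* The structure of (Holm, de Lichtenberg, & Thorup 2001) maintains one in amortized time $\mathcal O(\log^2n)$ per edge insertion or deletion. An update removes at most one forest edge and adds at most one. The identity and size of the tree containing a node are available in time $\mathcal O(\log n)$.

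3. *A copy of the forest, with the keys, in dynamic trees* (Sleator & Tarjan 1983; 1985). These support linking, cutting, changing a key, and finding the last node of maximum key on the path from one given node to another. Each operation takes amortized time $\mathcal O(\log n)$.

4. *Two balanced search trees for each pending set $D$.* The first holds the nodes of $D$ ordered by key. The second holds the adjacent pairs $(u,v)$ with $u\notin R$ and $v\in D$, ordered lexicographically. Successor queries in it list the distinct nodes of $N(D)$, each with a neighbor in $D$, in time $\mathcal O(\log n)$ per node.

Consider one iteration, and write $z=z_D$. We take $x$ of maximum key in $D$. We list $N(D)$ until a node $s$ not adjacent to $x$ appears or the list ends. This takes at most $|\lambda(x)|+1=|\lambda(z)|+1\le\deg(z)+1$ queries, and it supplies $y$ if $s$ exists. We let $P$ be the forest path from $x$ to $y$. Its nodes of maximum key are exactly those with $\lambda(v)=\lambda(x)$, so one query to structure 3 returns $z$.

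Next we remove $z$ and its edges from $G(R)$ and update the keys of its neighbors. We delete the pairs $(u,z)$ and insert the pairs $(z,v)$. Every child of $D$ contains a neighbor of $z$, so $\mathcal O(\deg(z))$ queries identify the children and their sizes. The work so far takes amortized time $\mathcal O(\deg(z)\log^2n)$.

A child with the most nodes inherits the search trees of $D$. Each other child is traversed, and its nodes and pairs are moved to new search trees. Moving $v$ costs $\mathcal O(\deg(v)\log n)$. When this happens the pending set of $v$ shrinks by at least half, so it happens at most $\log_2n$ times.

Finally, for each child $D'$ we list $N(D')$ until a node outside $N[z]$ appears or the list ends. This recognizes and records the candidates. By lemma 6 its total cost is $\mathcal O(m\log n)$. All costs, including initialization, add up to $\mathcal O(m\log^2n)$. □

## Testing Separators for Completeness

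In the *completeness problem* we are given a graph $G$ and non-empty sets $S_1,\dots,S_t\subseteq V$, and must decide which sets are complete. The input size is $M=n+m+\sum_i|S_i|$.

We use the familiar *matrix test*, as in (Kloks, Kratsch, & Müller 2000). Suppose that $c$ sets lie in a common set $U$ of $d$ nodes. Let $B$ be their $c\times d$ incidence matrix. Let $A$ be the $d\times d$ zero-one matrix marking the pairs of distinct non-adjacent nodes of $U$. Then the $i$th set is complete exactly when $(BA)_{iu}=0$ for all its members $u$. With $\lceil c/d\rceil$ square products, and including the construction of the matrices, this takes time
$$\mathcal O\big((c+d)\,d^{\alpha-1}\log M\big). \tag{2}$$

The difficulty is to find small sets $U$, each containing many of the sets to be tested. We first check $k$ nodes of every set directly. If the set passes, the rest of it lies in $k$ different small neighborhoods. This leaves enough choice to form large groups.

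**Algorithm 3 [Test Completeness]**
The parameters are an ordering of $V$ and an integer $k\ge1$. Let $N^+(v)$ be the set of later neighbors of $v$, and let $d_v=|N^+(v)|$.

1. Split each $S_i$ into its *head*, the first $\min(k,|S_i|)$ nodes, and its *tail*, the remaining nodes.
2. Test every pair of nodes of $S_i$ which meets the head. **If** a pair is non-adjacent, report $S_i$ incomplete. **Otherwise** report it complete if its tail is empty, and call it *open* if not.
3. **While** there are open sets, let $c_v$ be the number of open sets whose head contains $v$, and do the following.
   - (a) Among the nodes with $c_v>0$, choose $v$ maximizing $c_v/d_v$.
   - (b) Apply the matrix test with $U=N^+(v)$ to the tails of these $c_v$ sets. Report the answers and close the sets. □

**Theorem 8.** *With a degeneracy ordering and $k=\lceil\delta^{(\alpha-1)/2}\rceil$, algorithm 3 solves the completeness problem in time $\mathcal O(M\delta^{(\alpha-1)/2}\log^2M)$.*

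*Proof.* An open set is complete if and only if its tail is. If $v$ is in its head, then the tail is a non-empty subset of $N^+(v)$, by step 2. Hence $d_v\ge1$ whenever $c_v>0$, and step 3 is well defined and correct.

Steps 1 and 2 take time $\mathcal O(kM\log M)$. For step 3, each node keeps a list of the heads containing it, and the ratios are kept in a priority queue. A node is chosen at most once, and closing a set changes $k$ ratios. At most $M/k$ sets are ever open, so this bookkeeping takes time $\mathcal O(M\log M)$.

Let $v_j$ be the node chosen in round $j$. Let $r_j$ be the number of open sets before that round, and let $c_j=r_j-r_{j+1}$ be the number it closes. Then $\sum_jc_j\le M/k$.

Before round $j$ we have $\sum_vc_v=kr_j$ and $\sum_vd_v=m$. The greedy choice therefore gives $c_j/d_{v_j}\ge kr_j/m$. Consequently
$$\sum_jd_{v_j}\le\frac mk\sum_j\frac{r_j-r_{j+1}}{r_j}\le\frac mk\sum_{r=1}^{r_1}\frac1r\le\frac mk(1+\ln M).$$

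Let $\Delta\ge1$ be any upper bound on the numbers $d_{v_j}$. Summing (2) over the rounds, we find that for every ordering and every $k$ the total time is
$$\mathcal O\Big(kM\log M+\frac Mk\,\Delta^{\alpha-1}\log^2M\Big). \tag{3}$$
For a degeneracy ordering we may take $\Delta=\delta$, and the stated $k$ gives the result. □

By (M1) and $\delta\le\sqrt{2m}$, this time is $\mathcal O(M^{21/16+\varepsilon})$. One rectangular product lowers it a little further.

**Corollary 9.** *The completeness problem can be solved in time $\mathcal O(M^{1.305})$.*

*Proof.* Order the nodes by non-decreasing degree. Put $k=\lceil M^{0.3045}\rceil$ and $\Delta=M^{0.487}$. Let $U$ be the set of nodes of degree greater than $\Delta$, so that $|U|\le2M^{0.513}$.

After step 2 at most $M^{0.6955}$ sets are open. If the head of an open set meets $U$, then its tail lies in $U$. We settle all such sets by one matrix test on $U$. By (M2) the exponent of $M$ in its cost is, up to an arbitrarily small constant,
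$$0.513+0.6955+\frac{0.513^2}{4\cdot0.6955}<1.304 .$$

Step 3 is run on the other open sets, whose head nodes all have $d_v\le\Delta$. By (M1) we may take $\alpha=2.2501$. Both terms of (3) are then $\mathcal O(M^{1.3045}\log^2M)$, since $0.6955+0.487\cdot1.2501<1.3045$. □

## The MPD Identification Algorithm

The three procedures now combine into the main algorithm. It is stated for connected graphs. In general the components are treated separately and their trees are joined by empty separators, at an additional cost of $\mathcal O(n+m)$.

**Algorithm 4 [Construct MPD Junction Tree]**

1. If the input is a Bayesian network, let $G$ be its moral graph.
2. Run algorithm 2 on $G$ as in proposition 7.
3. Solve the completeness problem for the candidates. Mark all other separators incomplete.
4. Run algorithm 1 with these answers and return the result. □

**Theorem 10.** *Let $G$ be a connected graph with $n\ge2$ nodes, $m$ edges, degeneracy $\delta$, and largest complete set of size $\kappa$. Algorithm 4 returns an MPD junction tree of $G$, with all clusters and separators listed. Steps 2 and 4 take time $\mathcal O(m\log^2n)$, and the sets tested in step 3 have total size at most $2m$. Given $G$, the tree can be computed within each of the following time bounds:*

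*(a) $\mathcal O(m\,\delta^{(\alpha-1)/2}\log^2n)$, and hence $\mathcal O(m^{(\omega+3)/4+\varepsilon})$ for every $\varepsilon>0$;*

*(b) $\mathcal O(m^{1.305})$, using (M1) and (M2);*

*(c) $\mathcal O(m(\kappa+\log n)\log n)$, without matrix multiplication;*

*(d) $\mathcal O(n^\alpha)$.*

*Proof.* Every complete separator is a candidate, so step 3 classifies the separators correctly. The output is then correct by theorems 5 and 2. Proposition 7 gives the time for step 2, and lemma 6 gives the total size of the candidates.

For step 4, cut the tree at its complete separators. By (1), a piece with topmost member $D$ aggregates to
$$N(D)\cup\{z_{D'}:D'\text{ is in the piece}\}.$$
Here $N(D)$ is empty or a listed candidate. These clusters have total size at most $n+2m$ and can be written in linear time.

A separator equals one of its clusters exactly when their sizes agree. Aggregation then keeps the list of the other cluster. Clusters only grow and separators do not change, so each separator needs to be inspected once. With a disjoint-set structure this takes time $\mathcal O(n\log n)$.

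It remains to bound step 3, where $M=\mathcal O(m)$. Part (a) follows from theorem 8 and $\delta\le\sqrt{2m}$, and part (b) from corollary 9. For (c), compare each node of a candidate $S$ with its predecessors, and stop at the first non-adjacent pair. At most $\kappa+1$ nodes are reached, so at most $\kappa|S|$ tests are made. For (d), there are fewer than $n$ candidates, so one matrix test with $U=V$ needs a single $n\times n$ product. All other work takes time $\mathcal O(n^2\log^2n)$, and $\alpha>2$. □

**Example 2 [Asia]**
Algorithm 2 may begin by selecting A, T, L and E, which gives the clusters A, AT, TL and TLE. The pending sets are then X and SBD. The latter has neighborhood LE, and each of its nodes has one neighbor there.

Suppose that $x$ is D. Selecting it would create the cluster DEL, which is not cohesive. Step 2(b) instead follows the path D, B, S towards L and selects B. The remaining clusters are BEL, BLS, BDE and EX. Algorithm 1 aggregates BEL with BLS and absorbs A and TL, which gives the decomposition of example 1. □

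**Example 3 [A Non-Minimal Triangulation]**
Take the cycle $1,2,\dots,6$ and a node $7$ adjacent to $1$ and $4$. Algorithm 2 may begin by selecting $1,2,6,3$. The only clusters containing $2$ are then $\{1,2\}$, $\{1,2,6\}$ and $\{1,2,3,6\}$. Making all clusters complete gives a triangulation in which the fill-in edge between $2$ and $6$ is redundant. The method therefore needs theorem 2, and corollary 3 would not suffice. □

## Applications

### Networks with Few Parents

Suppose that every variable has at most $p$ parents, with $p$ fixed. The moral graph then has at most $np(p+1)/2$ edges. Its MPD junction tree can be built in time $\mathcal O(n^{1.305})$, including moralization, where the bound $\mathcal O(nm)$ is quadratic. If the complete sets of the moral graph also have bounded size, the time is $\mathcal O(n\log^2n)$.

### Simplicial Nodes

Simplicial nodes can be eliminated without fill-in, so they are often removed before triangulation. Applying corollary 9 to the sets $N(v)$, after discarding isolated nodes, finds all simplicial nodes in time $\mathcal O(n+m^{1.305})$. Any further improvement for one of the two problems carries over to the other.

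**Theorem 11.** *For every constant $\gamma>1$ the following are equivalent.*

*(i) The MPD of every graph can be listed in time $\mathcal O((n+m)^\gamma)$.*

*(ii) For Bayesian networks with $n$ variables and at most two parents per variable, the MPD of the moral graph can be listed in time $\mathcal O(n^\gamma)$.*

*(iii) The completeness problem can be solved in time $\mathcal O(M^\gamma)$.*

*(iv) The simplicial nodes of every graph can be listed in time $\mathcal O((n+m)^\gamma)$.*

*Proof.* Theorem 10 shows that (iii) implies (i). Statement (i) implies (ii), since the moral graph has at most $3n$ edges.

Assume (ii), and take an instance of the completeness problem. For each $i$, add two nodes $a_i$ and $b_i$, each adjacent exactly to $S_i$. Make all nodes of this graph parentless variables, and give the two ends of each edge a new common child. The network has $\mathcal O(M)$ variables. Its moral graph is the enlarged graph with one further node attached to each edge.

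If $S_i$ is complete, it separates $a_i$ from $b_i$, so no prime subgraph contains both. If $u,v\in S_i$ are distinct and non-adjacent, then $a_i,u,b_i,v$ is a chordless cycle. It is prime, so some maximal prime subgraph contains both $a_i$ and $b_i$. A scan of the MPD thus decides all sets, which proves (iii).

Finally, (iii) implies (iv) by testing the neighborhoods. For the converse add only the nodes $a_i$. Then $a_i$ is simplicial exactly when $S_i$ is complete. □

(Kratsch & Spinrad 2006a) already showed that detecting a complete separator is at least as hard as detecting a simplicial node. The new direction in theorem 11 is the reduction from decomposition to simplicial nodes, with near-linear overhead.

## Comparison with Existing Methods

The methods of (Tarjan 1985), (Leimer 1993), (Olesen & Madsen 2001) and (Berry, Pogorelcnik, & Simonet 2014) rest on a minimal triangulation and take time $\mathcal O(nm)$. (Whitesides 1981) finds a complete separator by growing a prime subgraph along paths. (Heng, Sun, & Guo 2026) avoid triangulation by combining maximum cardinality search with convex hulls, again in time $\mathcal O(nm)$. These last two methods are the closest in spirit to algorithm 2.

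For dense graphs, (Kratsch & Spinrad 2006b) obtained $\mathcal O(n^{2.69})$. (Coudert & Ducoffe 2018) showed that time $\mathcal O(\min\{n^\alpha,\kappa^2n\})$ suffices in addition to the time for a minimal triangulation. With the triangulation algorithm of (Heggernes, Telle, & Villanger 2005) this gives $\mathcal O(n^\alpha\log n)$. They also obtained linear or quasi-linear bounds for planar graphs and for graphs of bounded degree or treewidth. Theorem 10(d) matches their general bound. Theorem 10(b) is polynomially smaller than both $nm$ and $n^{9/4}$ whenever $m\le n^{1.72}$.

Building the tree quickly would not by itself give our exponent. The usual division into nodes of high and low degree (Alon, Yuster, & Zwick 1997; Kloks, Kratsch, & Müller 2000) leads to the exponent $2\omega/(\omega+1)$ for the completeness tests. Ours is smaller for every possible value of $\omega$, because
$$\frac{2\omega}{\omega+1}-\frac{\omega+3}4=\frac{(\omega-1)(3-\omega)}{4(\omega+1)}>0 .$$
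The improvement therefore does not depend on (M1) or (M2).

| Value used for $\omega$ | $2\omega/(\omega+1)$ | $(\omega+3)/4$ |
|---|---|---|
| $2.372$ (known before 2026) | $1.407$ | $1.343$ |
| $9/4$ | $1.385$ | $1.3125$ |
| $2$ (hypothetical) | $4/3$ | $5/4$ |

This does not conflict with the reduction from triangle detection in (Coudert & Ducoffe 2018), which concerns time as a function of the number of nodes.

Several ingredients of our algorithms are borrowed. Moving only the smaller components is the technique of (Even & Shiloach 1981). Restricting attention to later neighbors is standard in clique listing (Chiba & Nishizeki 1985). Step 3 of algorithm 3 is the greedy rule for weighted set cover (Chvátal 1979). What we add is the selection rule of lemma 4, the reduction to one batch of candidates, and the use of heads to make the cover cheap.

There is an obstacle at the exponent $5/4$. Consider a tripartite graph with $\mathcal O(d^2)$ edges and parts of sizes $d$, $d$ and $d^{3/2}$. It contains a triangle exactly when some node of the third part has a neighborhood which is incomplete in the complement of the graph on the first two parts. By theorem 11, an MPD algorithm with exponent below $5/4$ would detect such triangles in time $\mathcal O(d^{5/2-\varepsilon})$ for some $\varepsilon>0$. We know of no such algorithm. We do not claim a lower bound, however, since a similar barrier for parts of other sizes was recently broken (Alman & Vassilevska Williams 2026).

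## Conclusion

Aggregation across incomplete separators, followed by removal of nested clusters, yields the maximal prime subgraphs exactly when the initial clusters are cohesive. A junction tree of this kind can be constructed in implicit form in near-linear time. What remains is one batch of completeness tests, a task equivalent to listing simplicial nodes. With current bounds on matrix multiplication, the whole decomposition of a connected graph takes time $\mathcal O(m^{1.305})$.

The results are asymptotic, and the algorithms have not been implemented. It remains open whether the decomposition can be found in near-linear time for all graphs.
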